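# Finitely Many Fixed Classes Need Not Attain the Source-Channel Reliability Function, but Two Classes Attain Two Thirds of It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moeini and Guillén i Fàbregas showed that two classes of source messages, each with its own codeword composition, attain Csiszár's second expurgated exponent. We compare class-based codes with the optimal exponent. We show that there is a single discrete memoryless source, channel and transmission rate for which no finite number of fixed classes is optimal. Here "fixed" means that the compositions and the partition stabilize as the blocklength grows; the codewords and decoder are otherwise arbitrary. On the other hand, for every discrete memoryless source and channel, $m$ classes whose compositions may vary with the blocklength attain a fraction $m/(m+1)$ of the reliability function. This fraction is the best possible for every $m$.

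## I. Introduction

A discrete memoryless source with distribution $P_V$ on a finite alphabet $\mathcal V$ is sent over a discrete memoryless channel $W$ with finite alphabets $\mathcal X$ and $\mathcal Y$. We assume that $|\mathcal V|\ge2$ and that $P_V$ has full support. A code sequence specifies, for every large $n$, an encoder $\mathcal V^k\to\mathcal X^n$ and a decoder $\mathcal Y^n\to\mathcal V^k$, where $k/n\to t>0$. It achieves the exponent $E$ if its error probability obeys
$$p_e\le e^{-nE+o(n)}.$$
The reliability function $E_J$ is the supremum of the achievable exponents.

Csiszár obtained random-coding [2] and expurgated [3] exponents by letting the codeword composition depend on the source type. Scarlett et al. [4] rederived the expurgated ones by expurgating type by type. Such constructions use polynomially many compositions. Two are enough for the random-coding exponent, by Tauste Campo et al. [5], and for Csiszár's second expurgated exponent, by Moeini and Guillén i Fàbregas [1]. The latter authors have since given one ensemble that attains the larger of the random-coding and expurgated exponents [6]. Zhong et al. [7] showed that separate coding attains at least $E_J/2$. Bocharova et al. [8] showed that multi-class schemes built from separate codes approach the random-coding exponent as classes are added.

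At low rates the expurgated exponents need not equal $E_J$. The theorem of [1] therefore leaves open how good two classes are, and whether some finite number of classes is always optimal. We prove the following.

1. For one source, channel and rate, the best exponent with $m$ fixed classes is suboptimal for **every** $m$, and more fixed classes improve it (Corollary 2). Fixed classes, defined in Section II, include those of [1].
2. If compositions may vary with $n$, then $m$ classes always attain $\frac m{m+1}E_J$. No larger constant is valid for any $m$ (Theorems 3 and 4).
3. The resulting two-class guarantee can exceed the exponent of [1] by an arbitrarily large factor (Corollary 3).

*Notation:* Logarithms are natural and $h$ is the binary entropy function. We write $\hat P_{\boldsymbol v}$ for the type of $\boldsymbol v$, and $p_e(\boldsymbol v)$ for the error probability given $\boldsymbol v$. Infima over $R$ range over $[0,R_{\max}]$, where $R_{\max}\triangleq t\log|\mathcal V|$.

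## II. Csiszár's Exponents and Class-Based Codes

The source exponent, normalized per channel use, is
$$e(R)\triangleq\min_{P:\,tH(P)\ge R}tD(P\|P_V).$$
It is continuous, convex and nondecreasing on $[0,R_{\max}]$, and it vanishes for $R\le tH(P_V)$.

Let $d_B(x,\bar x)\triangleq-\log\sum_y\sqrt{W(y|x)W(y|\bar x)}$. The expurgated channel exponent [9] is
$$E_{\rm ex}(Q,R)\triangleq\min_{P_X=P_{\bar X}=Q,\ I(X;\bar X)\le R}\ \mathbb E[d_B(X,\bar X)]+I(X;\bar X)-R .$$
It is convex and lower semicontinuous in $R$. Dropping the constraint on $P_{\bar X}$ gives a function $E'_{\rm ex}\le E_{\rm ex}$. Csiszár's exponents [3] are
$$E_{J,1}\triangleq\sup_Q\inf_R\,[e(R)+E_{\rm ex}(Q,R)],\qquad E_{J,2}\triangleq\inf_R\,[e(R)+\sup_QE'_{\rm ex}(Q,R)].$$
Neither exceeds
$$\hat E\triangleq\inf_R\,[e(R)+\sup_QE_{\rm ex}(Q,R)].$$

A code sequence has *$m$ classes* if, for each $n$, the set $\mathcal V^k$ is partitioned into possibly empty sets $\mathcal A_1,\dots,\mathcal A_m$, and all codewords of $\mathcal A_c$ have one composition $Q_c^{(n)}$. The classes are *fixed* if the following also hold.

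- **(F1)** Each $Q_c^{(n)}$ converges to a distribution $Q_c$.
- **(F2)** For every distribution $P$ on $\mathcal V$, there are an index $c$ and types $P^{(n)}\to P$ whose type classes lie in $\mathcal A_c$ for all large $n$.

Condition (F2) holds when the classes are determined by finitely many constant thresholds on $tH(\hat P_{\boldsymbol v})$, or on the rate of the type class as in [1]. Indeed, the distributions whose entropy avoids the thresholds form a dense open set.

Let $\tilde E^{(m)}$ and $E^{(m)}$ be the suprema of the exponents achieved with $m$ classes and with $m$ fixed classes, respectively. Put $E^{(\infty)}\triangleq\lim_mE^{(m)}$. Then $E^{(m)}\le\tilde E^{(m)}\le E_J$, and the main theorem of [1] gives
$$E^{(2)}\ge E_{J,2}.\tag{1}$$

We also need a channel reliability function. Call $(Q,R,E)$ *attainable* if, for all large $n$, there is a channel code with:

- at least $e^{nR-o(n)}$ messages;
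- maximal error probability at most $e^{-nE+o(n)}$;
- a single composition, which tends to $Q$.

Let $F(Q,R)\in[0,\infty]$ be the supremum of such $E$. The attainable triples form a closed set: given a convergent sequence of them, switch from one code sequence to the next sufficiently slowly. Hence $F(Q,R)$ is jointly upper semicontinuous. The function
$$F(R)\triangleq\max_QF(Q,R)$$
is thus well defined, nonincreasing and upper semicontinuous. It is infinite for $R\le0$. The expurgated bound of [9] gives $F(Q,R)\ge E_{\rm ex}(Q,R)$.

## III. Main Results

We first express $E^{(m)}$ through $F$. We then show that this sequence need not become constant, and finally we determine the worst-case loss for each $m$. Proofs are in Section V.

### A. The Optimal Exponent with Fixed Classes

**Theorem 1.** *For every source, channel and $m$, there are $Q_1,\dots,Q_m$ such that*
$$E^{(m)}\le\inf_R\Big[e(R)+\max_cF(Q_c,R)\Big].\tag{2}$$
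*If $W$ has positive zero-error capacity, then $E^{(m)}$ equals the maximum of the right-hand side over $Q_1,\dots,Q_m$, and*
$$E^{(\infty)}=\inf_R\,[e(R)+F(R)].\tag{3}$$

The upper bound is Csiszár's converse argument [2], with the compositions recorded. The lower bound uses the known device of announcing the class in a prefix; see [2], [8].

**Corollary 1.** *Suppose $W$ has positive zero-error capacity. Then $E^{(2)}\ge\hat E\ge\max\{E_{J,1},E_{J,2}\}$. If every function $F(Q,\cdot)$ is also convex, then $E^{(2)}=E^{(\infty)}$.*

### B. A Source and Channel That Need Infinitely Many Fixed Classes

Call an input letter $*$ *isolated* if it always produces one output that no other input can produce. The positions of such a letter carry information without error, as in Shannon's sum of channels [10]. Changing its frequency deforms any code into a one-parameter family of codes.

**Lemma 1.** *Let $*$ be isolated and $b=1-Q(*)$. For every $\sigma>0$ with $\sigma b<1$,*
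$$\sigma F(Q,R)\le F\big(\sigma R+h(\sigma b)-\sigma h(b)\big).\tag{4}$$

Since (4) has no error term, it lets us compare $F(Q,\cdot)$ with $F$ to second order without knowing either function.

**Theorem 2.** *Suppose $W$ has an isolated letter and $F$ is not convex on the set where it is finite. Then there are a discrete memoryless source and a rate $t>0$ such that*
$$E^{(m)}<E^{(\infty)}<\infty\qquad\text{for every }m\ge1.$$

**Lemma 2.** *There is a channel with finite alphabets that satisfies the hypotheses of Theorem 2.*

**Corollary 2.** *There is one triple $(P_V,W,t)$ for which every $m$ admits an $m'$ with $E^{(m)}<E^{(m')}\le E_J$.*

### C. The Exact Guarantee of Two or More Classes

The next theorem refines the factor-two argument of [7] by splitting the source into bands, as in [8].

**Theorem 3.** *For every source, channel, rate and $m$,*
$$\tilde E^{(m)}\ge\frac m{m+1}E_J,\qquad E^{(m)}\ge\frac m{m+1}E^{(\infty)}.$$
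*In both cases the classes can be defined by thresholds on the empirical entropy.*

Both bounds are sharp, and one example serves all $m$ at once.

**Theorem 4.** *For every $\eta>0$ there are a source and a channel, with $t=1$ and $0<E^{(\infty)}\le E_J<\infty$, such that*
$$\tilde E^{(m)}\le\Big(\frac m{m+1}+\eta\Big)E^{(\infty)}\quad\text{for all }m\ge1,\qquad\text{and}\qquad\hat E\le\eta E^{(\infty)}.$$

Taking $m=2$ strengthens (1).

**Corollary 3.** *For every source, channel and rate,*
$$E^{(2)}\ge\max\{E_{J,2},\tfrac23E^{(\infty)}\},\qquad\tilde E^{(2)}\ge\max\{E_{J,2},\tfrac23E_J\}.$$
*The constant $2/3$ cannot be increased in either bound. The second term can exceed both $E_{J,1}$ and $E_{J,2}$ by any prescribed factor.*

## IV. Single Class Coding and Open Questions

For $m=1$, Theorem 3 is essentially the bound of [7]. Theorem 4 shows that, in the worst case, joint coding with one composition recovers none of the factor two lost by separation.

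The channels in Lemma 2 and Theorem 4 have large alphabets, and their single-letter expurgated bounds are far from tight. The source in Theorem 2 depends on the unknown function $F$, so it is not explicit, and we do not estimate the gaps $E^{(\infty)}-E^{(m)}$. Theorem 2 also concerns fixed classes only. We do not know whether some triple satisfies $\tilde E^{(m)}<E_J$ for every $m$.

## References

[1] S. A. Moeini and A. Guillén i Fàbregas, "Class-based expurgation attains Csiszár's expurgated source-channel exponent," arXiv:2507.03481, 2025.

[2] I. Csiszár, "Joint source-channel error exponent," *Probl. Control Inf. Theory*, vol. 9, 1980.

[3] I. Csiszár, "On the error exponent of source-channel transmission with a distortion threshold," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[4] J. Scarlett, A. Martinez, and A. Guillén i Fàbregas, "Expurgated joint source-channel coding bounds and error exponents," *Proc. IEEE ISIT*, 2017.

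[5] A. Tauste Campo, G. Vazquez-Vilar, A. Guillén i Fàbregas, T. Koch, and A. Martinez, "A derivation of the source-channel error exponent using non-identical product distributions," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[6] S. A. Moeini and A. Guillén i Fàbregas, "Random Gilbert-Varshamov codes for joint source-channel coding," *Proc. IEEE ISIT*, 2026.

[7] Y. Zhong, F. Alajaji, and L. L. Campbell, "On the joint source-channel coding error exponent for discrete memoryless systems," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[8] I. E. Bocharova, A. Guillén i Fàbregas, B. D. Kudryashov, A. Martinez, A. Tauste Campo, and G. Vazquez-Vilar, "Multi-class source-channel coding," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[9] I. Csiszár and J. Körner, "Graph decomposition: A new key to coding theorems," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[10] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, vol. 2, 1956.

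[11] N. Alon, "The Shannon capacity of a union," *Combinatorica*, vol. 18, 1998.

[12] P. Frankl and R. M. Wilson, "Intersection theorems with geometric consequences," *Combinatorica*, vol. 1, 1981.

[13] W. Haemers, "On some problems of Lovász concerning the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[14] N. Alon, J. Bruck, J. Naor, M. Naor, and R. M. Roth, "Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[15] M. Dalai, "Elias bound for general distances and stable sets in edge-weighted graphs," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[16] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.

## V. Proofs

### A. Proof of Theorem 1 and Corollary 1

*Extracting a channel code.* Let a code sequence achieve $E$, and let $P^{(n)}\to P$ be source types. The type class of $P^{(n)}$ has $e^{ntH(P)+o(n)}$ equiprobable members and total probability $e^{-ntD(P\|P_V)+o(n)}$. Keep the half with the smallest $p_e(\boldsymbol v)$. Among these, keep those with the most frequent codeword composition. By Markov's inequality, the resulting set $\mathcal B$ satisfies
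$$|\mathcal B|\ge e^{ntH(P)-o(n)},\qquad\max_{\boldsymbol v\in\mathcal B}p_e(\boldsymbol v)\le e^{-n[E-tD(P\|P_V)]+o(n)}.\tag{5}$$
If the classes are fixed, choose the types as in (F2). The composition of $\mathcal B$ then tends to some $Q_c$.

*Upper bound.* Apply (5) to a distribution $P$ attaining $e(R)$. It shows that any sequence with $m$ fixed classes that achieves $E$ satisfies
$$\max_cF(Q_c,R)\ge E-e(R)\quad\text{for every }R.$$
Now take such sequences with exponents tending to $E^{(m)}$. Pass to a subsequence along which the tuples $(Q_1,\dots,Q_m)$ converge. Upper semicontinuity gives (2) for the limit tuple. The upper bound in (3) follows.

*Lower bound.* Take any $Q_1,\dots,Q_m$ and a finite $E$ below the right-hand side of (2). For an integer $\ell$, put $\tau_i=iR_{\max}/\ell$. Band $i\in\{1,\dots,\ell\}$ consists of the source words with $\tau_{i-1}<tH(\hat P_{\boldsymbol v})\le\tau_i$. Words of zero entropy go in band 1. Choose $c(i)$ so that $(Q_{c(i)},\tau_i,E-e(\tau_i))$ is attainable.

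Take the corresponding $\ell$ channel codes at a common length $n-o(n)$. Codes with equal $c(i)$ have letter counts differing by $o(n)$. We can therefore pad every code with $o(n)$ constant letters, to length $n-\ell$, so that codes with equal $c(i)$ have identical compositions.

Positive zero-error capacity provides inputs $x_0,x_1$ with disjoint output supports. Give code $i$ a prefix of length $\ell$, with $x_1$ in position $i$ and $x_0$ elsewhere. The prefixes all have the same composition, and they identify $i$ without error.

Band $i$ has at most $(k+1)^{|\mathcal V|}e^{k\tau_i/t}$ words. Since $\tau_i>0$, a suitable $k=tn-o(n)$ makes every band fit into its code. Band $i$ has probability at most $e^{-ne(\tau_{i-1})+o(n)}$. We obtain a sequence with $m$ fixed classes and exponent
$$E-\max_i\,[e(\tau_i)-e(\tau_{i-1})].$$
This tends to $E$ as $\ell\to\infty$, by uniform continuity. Giving band $i$ its own maximizer of $F(\cdot,\tau_i)$ proves the lower bound in (3) in the same way.

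*Corollary 1.* For $E<\hat E$, the sets $\{R:e(R)+E_{\rm ex}(Q,R)\le E\}$ are compact intervals, possibly empty. Their intersection over all $Q$ is empty. By Helly's theorem on the line, two of them already have empty intersection. Theorem 1 and $F\ge E_{\rm ex}$ then give $E^{(2)}\ge E$.

For the second claim, take $Q_1,\dots,Q_m$ from (2). The sets $\{R:e(R)+F(Q_c,R)<E^{(m)}\}$ are finitely many intervals with empty intersection. Again two of them have empty intersection, so $E^{(2)}\ge E^{(m)}$. ∎

### B. Proof of Lemma 1

Let $(Q,R,E)$ be attainable, and take its code of length $n_0=\lfloor\sigma n\rfloor$. Each codeword has the same number $j=\sigma bn+o(n)$ of letters other than $*$, and $j\le n$ for large $n$.

Keep the messages whose codewords have the most frequent set of $*$ positions. There are at least $e^{\sigma n[R-h(b)]-o(n)}$ of them. Delete the letters $*$, and then insert $n-j$ letters $*$ in each of the $\binom nj=e^{nh(\sigma b)+o(n)}$ possible ways. A new message is an old message together with an insertion pattern.

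The receiver recognizes the pattern without error, restores the old pattern, and applies the old decoder. The maximal error probability is at most $e^{-\sigma nE+o(n)}$. The new code has a single composition, which converges. This proves (4). ∎

### C. Proof of Theorem 2

We need sources whose exponents have a prescribed slope and nearly prescribed curvature on a short interval.

**Lemma 3.** *Let $R^*,\lambda,\delta>0$ and $0<\kappa_1<\kappa_2$. There are a source and a rate $t$ for which $I=[tH(P_V),R_{\max}]$ lies in $(R^*-\delta,R^*+\delta)$ and has $R^*$ in its interior, and for which*
$$\chi(u)\triangleq e(R^*+u)-e(R^*)-\lambda u$$
*satisfies $\chi(u)\ge\kappa_1u^2$ whenever $R^*+u\in I$, and $\chi(u)\le\kappa_2u^2$ for all sufficiently small $|u|$.*

*Proof.* Let $\mathcal V=\{1,\dots,U\}\times\{0,\dots,M\}$ with $M\ge2$. Let $P_p$ be the product of the uniform distribution and $(1-p,p/M,\dots,p/M)$. Take $P_V=P_{p_0}$, where $p_0=1/(1+M^\lambda)<1/2$.

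Suppose a distribution gives mass $p$ to the letters with nonzero second component. Replacing it by $P_p$ does not decrease its entropy or increase its divergence from $P_V$. Moreover,
$$R(p)\triangleq tH(P_p)=t[\log U+h(p)+p\log M]$$
increases on $[0,M/(M+1)]$, and $D(P_p\|P_V)$ increases for $p\ge p_0$. Hence $p\in[p_0,M/(M+1)]$ parametrizes $I$, and
$$e(R(p))=t[-h(p)+\lambda p\log M-\log(1-p_0)].$$

Choose $t$ so that $R(1/2)=R^*$. Write $p=\frac12+z$ and $\xi(z)=\log2-h(p)$. Then
$$u=t[z\log M-\xi(z)],\qquad\chi(u)=t(1+\lambda)\xi(z).$$
We have $2z^2\le\xi(z)\le2|z|$, and $\xi(z)/z^2\to2$ as $z\to0$. It follows that $|u|\le t(\log M+2)$ on $I$, and
$$\chi(u)\ge\frac{2(1+\lambda)}{t(\log M+2)^2}\,u^2,\qquad\lim_{u\to0}\frac{\chi(u)}{u^2}=\frac{2(1+\lambda)}{t\log^2M}.$$
Set $U=\lceil\exp(A\log^2M)\rceil$, where $2(1+\lambda)A/R^*=(\kappa_1+\kappa_2)/2$. As $M\to\infty$, we have $t\log^2M\to R^*/A$. Both coefficients above then tend to $(\kappa_1+\kappa_2)/2$, and $I$ shrinks to $R^*$. Any large $M$ works. ∎

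*Step 1: a point of strict concavity.* There are $R_1<R_2<R_3$ such that $F(R_1)<\infty$ and $F(R_2)$ lies above the chord joining the values at $R_1$ and $R_3$. Subtract this chord from $F$ and add $\mu(R-R_1)(R-R_3)$. For small $\mu>0$, the resulting function is positive at $R_2$ and zero at both endpoints. It is upper semicontinuous, so it has an interior maximizer $R^*>0$.

Write $F^*=F(R^*)$. Maximality gives a real $\lambda$ such that, for all small $|u|$,
$$\psi(u)\triangleq F^*-\lambda u-F(R^*+u)\ge\mu u^2.\tag{6}$$
Taking $u<0$ and using monotonicity shows that $\lambda>0$. Taking $u>0$ and using $F\ge0$ then shows that $F^*>0$. Define
$$\psi_Q(u)\triangleq F^*-\lambda u-F(Q,R^*+u)\ge\psi(u).$$
Call $Q$ *optimal* if $\psi_Q(0)=0$. At least one optimal $Q$ exists.

*Step 2: all optimal distributions give the same mass to the isolated letter.* Let $b=1-Q(*)$, and put
$$\begin{aligned}\phi(\theta)&=h((1+\theta)b)-(1+\theta)h(b),\\ \omega(\theta)&=-\theta(F^*+\lambda R^*)-\lambda\phi(\theta),\\ v&=u+\theta(R^*+u)+\phi(\theta).\end{aligned}\tag{7}$$
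For small $u$ and $\theta$ with $(1+\theta)b<1$, Lemma 1 with $\sigma=1+\theta$ states that
$$(1+\theta)[F^*-\lambda u-\psi_Q(u)]\le F^*-\lambda v-\psi(v).$$
Substituting $v$ from (7) gives
$$\psi(v)\le(1+\theta)\psi_Q(u)+\omega(\theta).\tag{8}$$

Suppose $Q$ is optimal. Setting $u=0$ and using (6), we get $\omega(\theta)\ge0$ for all small admissible $\theta$. If $b=1$, then for $\theta<0$
$$\omega(\theta)=|\theta|(F^*+\lambda R^*)-\lambda h(|\theta|),$$
which is negative near zero. Thus $b<1$, both signs of $\theta$ are admissible, and $\omega'(0)=0$. Since $\phi'(0)=\log(1-b)$ and $\phi''(0)=-b/(1-b)$, we conclude that
$$b=1-e^{-R^*-F^*/\lambda}\in(0,1),\qquad\omega(\theta)=\frac{\lambda b}{2(1-b)}\theta^2+O(|\theta|^3).$$

*Step 3: each single composition has strictly greater curvature than $F$ along a common sequence.* For this $b$, equation (7) becomes
$$v-u=\theta\,[-F^*/\lambda+u+O(\theta)].$$
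By the implicit function theorem, it can be solved for $\theta$ whenever $(u,v)$ is near the origin, with $\theta=-(\lambda/F^*)(v-u)(1+o(1))$. So for every optimal $Q$, as $(u,v)\to(0,0)$, inequality (8) gives
$$\psi(v)\le(1+o(1))\big[\psi_Q(u)+\Gamma(v-u)^2\big],\qquad\Gamma\triangleq\frac{\lambda^3b}{2(1-b)(F^*)^2}.\tag{9}$$

By (6) and by (9) with $u=0$,
$$\gamma\triangleq\limsup_{v\to0}\frac{\psi(v)}{v^2}\in[\mu,\Gamma].$$
Choose nonzero $v_j\to0$ attaining this limit superior. Put $\zeta=\gamma/(2\Gamma)\in(0,\frac12]$ and $u_j=(1-\zeta)v_j$. Then (9) yields
$$\liminf_j\frac{\psi_Q(u_j)}{u_j^2}\ge\frac{\gamma-\Gamma\zeta^2}{(1-\zeta)^2}=\gamma\,\frac{1-\zeta/2}{(1-\zeta)^2}\triangleq\gamma'>\gamma.\tag{10}$$
If $Q$ is not optimal, upper semicontinuity of $F(Q,\cdot)$ gives $\liminf_j\psi_Q(u_j)>0$. Hence (10) holds for every $Q$, with the same sequence $u_j$.

*Step 4: the source.* Choose $\gamma<\kappa_1<\kappa_2<\gamma'$. Choose $\delta>0$ so that $\psi(u)\le\kappa_1u^2$ for $|u|<\delta$, and take the source from Lemma 3. For $R=R^*+u\in I$,
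$$e(R)+F(R)=e(R^*)+F^*+\chi(u)-\psi(u)\ge e(R^*)+F^*.$$
The same lower bound holds to the left of $I$, because $e$ vanishes on $[0,tH(P_V)]$ and $F$ is nonincreasing. Since $F^*>0$ and $R^*>0$, the channel has an input besides $*$, so its zero-error capacity is positive. By (3),
$$E^{(\infty)}=e(R^*)+F^*<\infty.$$

Now fix any $m$, and take $Q_1,\dots,Q_m$ from (2). Evaluate (2) at $R=R^*+u_j$. For large $j$, the bound $\chi(u_j)\le\kappa_2u_j^2$ and (10) give
$$E^{(m)}\le E^{(\infty)}+\chi(u_j)-\min_c\psi_{Q_c}(u_j)<E^{(\infty)}.$$
The source does not depend on $m$. ∎

### D. Proof of Lemma 2

We build an alphabet that is also used for Theorem 4. It is a variant of Alon's two-prime construction [11], which rests on [12] and on Haemers' rank bound [13]. The check letters below follow the distance amplification method of [14]. For distances that may be infinite and their relation to reliability, see [15].

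*The alphabet.* Fix $0<\epsilon\le1/5$ and $s=\lceil2/\epsilon^2\rceil$. For primes $q_1<q_2$, put
$$w=q_1q_2-1,\qquad\mathcal Z=(\mathbb Z/w\mathbb Z)^w,\qquad N=w^w,\qquad L=\log N.$$
Since $2q_2/w\le4/q_1$, we can take $q_1$ so large that
$$w^{2q_2s}\le N^{\epsilon/2}\quad\text{and}\quad N^{\epsilon/2}\ge4.\tag{11}$$
For $q\in\{q_1,q_2\}$, call $z,\bar z\in\mathcal Z$ *$q$-separated* if $q$ does not divide their Hamming distance $d_H(z,\bar z)$. Distinct elements have $1\le d_H<q_1q_2$, so they are $q_1$-separated or $q_2$-separated. We also have the following property.

**(S)** If $j\le sn$, any list of more than $N^{\epsilon n/2}$ elements of $\mathcal Z^j$ has two entries that are $q$-separated in no coordinate.

To prove it, consider the matrix with entries $1-d_H(z,\bar z)^{q-1}$ over $\mathbb F_q$. It equals one on the diagonal and zero on $q$-separated pairs. The matrix
$$d_H(z,\bar z)=\sum_{i,a}\mathbf 1\{z_i=a\}\mathbf 1\{\bar z_i\ne a\}$$
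has rank at most $w^2$. The first matrix therefore has rank at most $1+w^{2(q-1)}\le w^{2q_2}$. A list violating (S) would index an identity submatrix of its $j$-th Kronecker power. By (11), that power has rank at most $N^{\epsilon n/2}$, a contradiction.

Define two kinds of letters, with distances as follows.

- *Data letters* form $\mathcal X_1=\mathcal Z$. Two are at distance $\infty$ if they are $q_1$-separated, and $0$ otherwise.
- *Check letters* form $\mathcal X_2=\mathcal Z^s$. Two are at distance $1$ if they are $q_2$-separated in some coordinate, and $0$ otherwise.

The distance between words is the sum over positions.

**Lemma 4.** *Let $0\le n_1,n_2\le n$, and consider words in $\mathcal X_1^{n_1}\times\mathcal X_2^{n_2}$.*

*(a) Any list of more than $N^{\epsilon n/2}$ words has two entries at distance at most $n_2$.*

*(b) Any list of more than $N^{n_1+\epsilon n/2}$ words has two entries at distance zero.*

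*(c) Some set of at least $N^{n_1-2\epsilon n}$ words has all pairwise distances at least $n_2-\epsilon n$.*

*Proof.* For (a), apply (S) with $q_1$ to the data parts. For (b), more than $N^{\epsilon n/2}$ entries share their data part; apply (S) with $q_2$ to their check parts.

For (c), assume $n_1>2\epsilon n$, since otherwise one word suffices. Greedy selection gives at least
$$N^{n_1}/(2^nN^{\epsilon n})\ge N^{n_1-2\epsilon n}$$
data words, any two of which differ in at least $\epsilon n$ positions.

Assign to each check position $s$ independent uniform indices of data positions. Take a set $S$ of data positions and a set $T$ of check positions, both of size at least $\epsilon n$. All the indices assigned to $T$ avoid $S$ with probability at most $(1-\epsilon)^{s\epsilon n}\le e^{-2n}$. There are at most $4^n<e^{2n}$ pairs $(S,T)$, so for some assignment this never happens. Fix that assignment, and let each check letter be the tuple of data letters at its indices.

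Consider two resulting words, and let $S$ be the set where their data letters differ. If the words are $q_1$-separated somewhere in $S$, their distance is infinite. Otherwise they are $q_2$-separated throughout $S$. Each check position with an index in $S$ then contributes one, and fewer than $\epsilon n$ check positions have no such index. ∎

*From distances to channels.* Let $\Delta$ be a symmetric function on a finite alphabet $\mathcal X$, with values in $[0,\infty]$ and zero diagonal. For $K\ge1$, define a channel whose outputs are the subsets of $\mathcal X$ of size one or two, by
$$W(\{x,\bar x\}|x)=e^{-K\Delta(x,\bar x)}/|\mathcal X|\qquad(\bar x\ne x).\tag{12}$$
The remaining probability goes to $\{x\}$.

Call an output word compatible with $\boldsymbol x$ if $x_l\in y_l$ for all $l$. For two input words at distance $d$, each output compatible with both has the same probability under both. The total probability of these outputs lies between $|\mathcal X|^{-n}e^{-Kd}$ and $e^{-Kd}$. This has two consequences.

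- **(P1)** If two messages have codewords at distance at most $d$, their conditional error probabilities sum to at least $|\mathcal X|^{-n}e^{-Kd}$.
- **(P2)** A set of distinct words with minimum distance $d$ has maximal error probability at most $|\mathcal X|^ne^{-Kd}$ when the decoder picks a compatible word.

Below, $C$ denotes constants that may depend on $\epsilon,q_1,q_2$, but not on $K$, $n$ or $m$.

*The channel of Lemma 2.* Take $\mathcal X=(\mathcal X_1\times\mathcal X_2)\cup\{*\}$. On pairs, $\Delta$ is the sum of the data and check distances. The letter $*$ is at distance $\infty$ from all others, so it is isolated.

Use Lemma 4(c) with $n_1=n_2=n$. The distances are translation invariant, so adding one uniformly random word to all codewords preserves them. Each translated codeword is uniform. By the law of large numbers, some translate has half its words with composition within $o(1)$ of the uniform distribution on $\mathcal X_1\times\mathcal X_2$. Keeping the most frequent of these compositions costs only a polynomial factor. By (P2),
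$$F((1-2\epsilon)L)\ge(1-\epsilon)K-C.$$

In any code, a fraction at least $2^{-n}$ of the messages share their $*$ positions. Lemma 4(a) and (b), with (11) and (P1), give
$$F(\epsilon L)\le K+C,\qquad F((1+\epsilon)L)\le C.$$
Since $1-2\epsilon=3\epsilon\cdot\epsilon+(1-3\epsilon)(1+\epsilon)$, convexity would imply $F((1-2\epsilon)L)\le3\epsilon K+C$. This is false for large $K$, because $3\epsilon<1-\epsilon$. ∎

### E. Proof of Theorem 3

Let a code sequence achieve a finite $E>0$, and put $\beta=E/(m+1)$. For $c=1,\dots,m$, let $P_c$ maximize $H(P)$ subject to $tD(P\|P_V)\le c\beta$. Put $\tau_c=tH(P_c)>0$ and $\tau_0=-\infty$. Ignore any index with $\tau_c=\tau_{c-1}$.

Applying (5) to $P_c$ gives a set $\mathcal B_c$ of at least $e^{n\tau_c-o(n)}$ old messages. Their codewords have one composition, and their conditional error probabilities are at most $e^{-n(E-c\beta)+o(n)}$. The sets are disjoint for large $n$, since the remaining $P_c$ are distinct.

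We build a new code for source words of length $k'$. Class $c$ consists of the words with $\tau_{c-1}<tH(\hat P_{\boldsymbol v})\le\tau_c$. It has at most $(k'+1)^{|\mathcal V|}e^{k'\tau_c/t}$ members, so for a suitable $k'=tn-o(n)$ it injects into $\mathcal B_c$. Encode by this injection followed by the old encoder. Decode by the old decoder followed by the inverse injection, where that is defined. Words with $tH(\hat P_{\boldsymbol v})>\tau_m$ join the last class, use any of its codewords, and are counted as errors.

Every distribution with $tH(P)>\tau_c$ has $tD(P\|P_V)>c\beta$. Therefore
$$p_e\le\sum_ce^{-n(c-1)\beta}\,e^{-n(E-c\beta)+o(n)}+e^{-nm\beta+o(n)}=e^{-nm\beta+o(n)}.$$
Letting $E$ tend to $E_J$ proves the first bound. If the old sequence has finitely many fixed classes, the compositions of the $\mathcal B_c$ can be taken to converge. The new classes are then fixed, which proves the second bound. ∎

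### F. Proof of Theorem 4

Use the channel (12) on the disjoint union $\mathcal X=\mathcal X_1\cup\mathcal X_2$, with distance $\infty$ between data and check letters. Its zero-error capacity is positive. Let $t=1$ and $\mathcal V=\{0,\dots,N\}$, with
$$P_V(0)=1-e^{-K},\qquad P_V(v)=e^{-K}/N\quad(v\ne0).$$

*Many classes.* A distribution with mass $p$ on the nonzero letters has entropy at most $\log2+pL$ and divergence at least $pK-\log2$. Since $\log2\le\epsilon L$,
$$e(rL)\ge(r-\epsilon)K-\log2.$$
For $0\le r\le1-2\epsilon$, use Lemma 4(c) with $n_1=\lceil(r+2\epsilon)n\rceil$ and $n_2=n-n_1$. A random translation, as in the proof of Lemma 2, gives a subcode of the same rate with a single convergent composition. By (P2),
$$F(rL)\ge(1-r-3\epsilon)K-C.$$
This holds trivially for larger $r$. Equation (3) now gives
$$E^{(\infty)}\ge(1-4\epsilon)K-C.\tag{13}$$

*At most $m$ classes.* Suppose an $m$-class sequence achieves an exponent greater than $gK+\log(2N|\mathcal X|)$, where $0<g<1$. Let $n$ be large, and let $r\in[\epsilon,g]$ be a multiple of $1/n$.

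At least $N^{rn}$ source words have exactly $rn$ nonzero letters. Each has probability at least $(2N)^{-k}e^{-Krn}$. If two of them have codewords at distance at most $dn$, then (P1) gives
$$p_e\ge(2N)^{-k}|\mathcal X|^{-n}e^{-Kn(r+d)}.$$
For large $n$, uniformly in $r$ and $d$, this forces
$$r+d>g.\tag{14}$$

By (11), more than $N^{(r-\epsilon/2)n}$ of these words have codewords with their data letters in the same positions. Let $a_rn$ be the number of these positions. Lemma 4(a) and (14) give $r+1-a_r>g$. Since $r\le g$, inequality (14) excludes distance zero, so Lemma 4(b) gives $r<a_r+\epsilon$. Thus
$$a_r-(1-g)<r<a_r+\epsilon.$$

The number $a_r$ is determined by a codeword composition, so it takes at most $m$ values. Hence $m$ intervals of length $1-g+\epsilon$ cover all multiples of $1/n$ in $[\epsilon,g]$. Letting $n\to\infty$ gives $g-\epsilon\le m(1-g+\epsilon)$, that is, $g\le\frac m{m+1}+\epsilon$. Consequently,
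$$\tilde E^{(m)}\le\Big(\frac m{m+1}+\epsilon\Big)K+C\qquad\text{whenever }\frac m{m+1}+\epsilon<1.$$
The case $m=1$ and Theorem 3 give $E_J\le(1+2\epsilon)K+C$. This covers the remaining values of $m$, and so
$$\tilde E^{(m)}\le\Big(\frac m{m+1}+3\epsilon\Big)K+C\qquad\text{for all }m.\tag{15}$$

*The expurgated exponents.* Let $A(x,\bar x)=\mathbf 1\{\Delta(x,\bar x)=0\}$. Let $\alpha$ be the largest size of a set of letters at pairwise positive distances. By (S) with $n=1$, we have $\alpha\le2N^{\epsilon/2}\le N^\epsilon$. The Motzkin–Straus theorem [16] states that
$$\sum_{x,\bar x}\nu(x)\nu(\bar x)A(x,\bar x)\ge\frac1\alpha\Big(\sum_x\nu(x)\Big)^2\qquad\text{for all }\nu\ge0.$$

Given $Q$, minimize
$$\sum_{x,\bar x}Q(x)f(x)Q(\bar x)f(\bar x)A(x,\bar x)-2\,\mathbb E_Q\log f$$
over positive functions $f$ on the support of $Q$. A minimizer exists because $A(x,x)=1$. Stationarity says that
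$$P(x,\bar x)=Q(x)f(x)Q(\bar x)f(\bar x)A(x,\bar x)$$
has both marginals equal to $Q$. By Jensen's inequality and the Motzkin–Straus bound with $\nu=Qf$,
$$I_P(X;\bar X)=2\,\mathbb E_Q\log f\le2\log\mathbb E_Qf\le\log\alpha\le\epsilon L.$$
On the support of $P$ we have $d_B\le\log|\mathcal X|$. Hence $E_{\rm ex}(Q,\epsilon L)\le\log|\mathcal X|$ for every $Q$. The distribution $(1-\epsilon,\epsilon/N,\dots,\epsilon/N)$ shows that $e(\epsilon L)\le\epsilon K+1$. Therefore
$$\hat E\le\epsilon K+C.\tag{16}$$

Choose $\epsilon$ small in terms of $\eta$, then the primes, and finally $K$ large. The theorem follows from (13), (15) and (16). ∎
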